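\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Distributed Fair Scheduling in Multi-Hop Networks:\\ Bounded Disparity Between Neighbors at Near-Optimal Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair queueing bounds the difference between the normalized services of two backlogged agents over every time interval. Raeis and Golestani obtained such a bound with a distributed algorithm for single-hop networks. We ask what this guarantee costs when several agents can transmit at once. We consider slotted networks with unit-length packets and require the bound for every pair of neighbors. Let $\kappa$ be the interference degree, the largest number of simultaneous transmissions in a neighborhood. Given a randomized schedule that is fair on average, shared random bits, and signalling between neighbors, our algorithm retains a $1-\eps$ fraction of the schedule's saturation throughput. On every sample path, its disparity is $O(\kappa\eps^{-2}\log(\kappa/\eps))$ packets, whatever the number of agents, the number of neighbors and the weights. For equal weights we obtain $O(\eps^{-1}\log(\kappa/\eps))$. For large $\kappa$ and $\kappa^{-1/40}\le\eps\le1/3$, the equal-weight bound is optimal up to a constant factor, even among centralized schedules on conflict graphs. In the same range, the bound for arbitrary weights is optimal up to a factor $O(1/\eps)$ when scheduling constraints more general than conflict graphs are allowed.
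\end{abstract}

\section{Introduction}
Agents that share a communication medium need it to be used efficiently, and they need their shares to be respected over short intervals. Fair queueing expresses the second requirement as a bound on the \emph{service disparity}. Over any interval in which two agents have data to send, their services, each divided by the agent's weight, should differ by only a few packets \cite{SCFQ}. Raeis and Golestani \cite{RG} showed that a distributed algorithm, DSCFQ, can guarantee such a bound. Their bound is deterministic and does not grow with the number of agents.

DSCFQ is designed for single-hop networks. There, all agents observe the same idle slots and use them as a clock, and any order of transmissions is as efficient as any other. Neither property holds in a multi-hop network. High throughput requires particular sets of agents to transmit together, and an agent that waits for a lagging neighbor may force its own neighbors to wait. In a large network some agent is always lagging. It is therefore not clear that a disparity bound independent of the network is compatible with throughput near capacity.

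We show that it is. The relevant parameter is the interference degree $\kappa$, which is at most $2$ under primary interference and at most $5$ for unit-disk conflict graphs, however large or dense the network. For slotted networks with unit-length packets, we prove the following about the disparity between neighbors at a fraction $\theta$ of the weighted fair capacity.

\begin{itemize}
\item For arbitrary weights, disparity $O\big(\frac{\kappa}{(1-\theta)^2}\log\frac{2\kappa}{1-\theta}\big)$ is achievable in every network (Theorems~\ref{th:fair} and~\ref{th:service}).
\item For equal weights, large $\kappa$ and $\theta\le1-\kappa^{-1/40}$, the optimal worst-case disparity is
\[
\Theta\Big(1+\frac{\theta}{1-\theta}\log\kappa\Big).
\]
The lower bound already holds for conflict graphs (Corollary~\ref{cor}).
\item For arbitrary weights and fixed $\theta\in[2/3,1)$, the optimal worst-case disparity is $\Theta(\kappa\log\kappa)$ as $\kappa\to\infty$. Weights thus make the problem exponentially harder. This lower bound uses scheduling constraints that are not those of a conflict graph.
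\item For weighted conflict graphs with $\kappa\le5$, disparity $\Omega(1/(1-\theta))$ can be necessary (Theorem~\ref{th:five}). Some loss of throughput is therefore unavoidable.
\end{itemize}

Our algorithms convert fairness on average into deterministic short-term fairness. They take a randomized reference schedule as input, and they use shared random bits and signalling between neighbors. These are stronger resources than the carrier sensing used by DSCFQ. Our lower bounds hold for all schedules, including those computed centrally and in advance.

\subsection{A Brief Background on DSCFQ}
A DSCFQ agent waits for a number of idle slots proportional to its packet length divided by its weight, and it carries the rounding error forward. Its normalized service therefore follows a common virtual time, which counts idle slots. Agents that have collided form class~I and are served before the others. The disparity bound in \cite{RG} is rigorous, while the throughput is estimated by a Poisson approximation. We keep the ideas of a virtual time and a priority class. Each agent will have its own virtual time, and class~I will consist of the agents that have fallen too far behind it.

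\subsection{Related Work}
Packet fair queueing \cite{SCFQ,SFQ} approximates generalized processor sharing \cite{GPS} on a single server. Distributed versions for one collision domain appear in \cite{DFS,VLS,RG}. Jiang and Walrand \cite{VLS} use credits driven by a common count of channel events, and they point out that no common count is available across several collision domains. Luo, Lu and Bharghavan \cite{LLB} formulated the conflict between fair queueing and spatial reuse. They guarantee basic shares and use a lookahead window in virtual time to increase reuse. Adaptive CSMA \cite{JW} attains near-optimal long-run rates, without a deterministic disparity bound. Maximal scheduling guarantees a $1/\kappa$ fraction of the capacity region \cite{CKLS}.

Two extreme cases are understood for equal weights on a conflict graph. If neighbors must alternate strictly, the best rate is the reciprocal of the circular chromatic number. If only long-run rates matter, it is the reciprocal of the fractional chromatic number \cite{BG,YZ}. Regular schedules for interval graphs and related classes are studied in \cite{BMSS}. The closest recent work is by Mendoza-Cadena, Merino, Nielsen and Schewior \cite{MMNS}, who bound the gaps between services at prescribed rates. The optimal rate-normalized gap is constant for matroids and $\Theta(\log N)$ for general constraints on $N$ agents. Their guarantee is absolute, whereas disparity is relative. We know of no earlier bound on disparity near capacity that holds for all networks of bounded interference degree independently of size, degree and weights.

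Several ingredients have precedents. Holding an agent that runs ahead of a neighbor is the principle of synchronizers \cite{Aw}, whose slowdown under random delays is studied in \cite{RS}. Potentials discounted by distance are used in gradient clock synchronization \cite{LLW}. Random sampling followed by repair is the alteration method for covering problems \cite{Sr}, and our factor $\log\kappa$ is a local counterpart of Lov\'asz's covering bound \cite{Lo}. The new step is to control the repairs with potentials whose range is proportional to each agent's own packet time. This removes the dependence on degrees and weights.

\section{System Model and Problem Formulation}
There is a finite set $\mathcal N$ of agents. Agent $k$ has weight $\phi_k>0$, and we write $\ell_k=1/\phi_k$. A packet occupies one slot, and time $t$ is the end of slot $t$. A graph $G$ on $\mathcal N$ specifies which agents are \emph{neighbors}. We denote the neighbors of $k$ by $\Gamma(k)$ and put $\Gamma[k]=\Gamma(k)\cup\{k\}$.

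The sets of agents that can transmit together form a family $\mathcal S$ of \emph{feasible} sets. We assume that $\mathcal S$ is closed under taking subsets and contains every independent set of $G$. The network is a \emph{conflict graph} if $\mathcal S$ contains no other sets. The \emph{interference degree} is
\[
\kappa=\max_{k\in\mathcal N,\;S\in\mathcal S}|S\cap\Gamma[k]|.
\]
Adding edges to $G$ extends the fairness requirement to more pairs. In particular, a complete $G$ gives fairness among all pairs, with $\kappa$ equal to the size of the largest feasible set.

An agent is \emph{backlogged} in a slot if it has a packet at the start of that slot. Arrivals may depend arbitrarily on the past. Let $\mathcal B(t_1,t_2)$ be the set of agents backlogged in all slots of $(t_1,t_2]$. Let $w_k(t_1,t_2)$ be the number of packets sent by $k$ in these slots, divided by $\phi_k$.

\begin{definition}
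A schedule has \emph{disparity} $D$ if, for all $t_1<t_2$ and all neighbors $k,j\in\mathcal B(t_1,t_2)$,
\[
|w_k(t_1,t_2)-w_j(t_1,t_2)|\le D(\ell_k+\ell_j).
\]
\end{definition}

\begin{definition}
In \emph{saturation}, all agents are always backlogged, and the \emph{throughput} is $\min_k\liminf_t w_k(0,t)/t$. The \emph{fair capacity} $\rho^*$ is the largest $\rho$ for which some random feasible set contains each agent $k$ with probability at least $\rho\phi_k$.
\end{definition}

Time averaging shows that no throughput exceeds $\rho^*$. Our goal is throughput close to $\rho^*$ with small disparity.

\begin{definition}
A \emph{reference} specifies, before each slot $t$, a rate $\rho_t\ge0$ and the distribution of a feasible set $S_t$. This set must contain each backlogged agent $k$ with probability at least $\rho_t\phi_k$. We write $V(t)=\sum_{s\le t}\rho_s$ and $V(t_1,t_2)=V(t_2)-V(t_1)$.
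\end{definition}

A constant reference can be obtained from a recorded run of any protocol. Each agent remembers the slots of the record in which it succeeded, and a shared random index selects one slot to replay. Finding an optimal reference is NP-hard in general, and we do not address that problem.

A varying reference can raise its rate when some agents are absent, so as to redistribute their shares. We assume known numbers $\bar\rho$ and $R\ge1$ with $\rho_t\le\bar\rho\le R\rho^*$. A constant reference that serves all agents has $R=1$. When describing and analyzing the algorithms, we rescale the weights so that $\bar\rho=1$. The guarantees are invariant under this rescaling. The definition of $\rho^*$ then gives
\begin{equation}\label{eq:load}
\phi_k\le R,\qquad \sum_{j\in\Gamma[k]}\phi_j\le R\kappa .
\end{equation}
Agents know $\kappa$, the rate $\rho_t$, and the weights and counters of their neighbors. We do not charge for this signalling or for the contention step below.

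\section{Multi-Hop Self-Clocked Fair Queueing (MSCFQ)}
Fix $0<\eps\le1/10$, write $\bar V=(1-8\eps)V$, and set
\begin{equation}\label{eq:par}
\mu=\frac{\eps^2}{3\kappa},\qquad h=\frac R\mu\ln\frac{2\kappa}{\eps},\qquad B=4h,\qquad A=1+\frac1\eps\ln\frac{2R\kappa}{\eps^2}.
\end{equation}
Agent $k$ keeps a \emph{virtual time} $v_k$ and a \emph{credit} $q_k$, both initially zero. Its status in a slot is determined at the start of that slot. It is in \emph{class~I} if it is backlogged and $q_k\ge A$. It is \emph{held} if
\begin{equation}\label{eq:held}
v_k>\bar V\qquad\text{or}\qquad v_k>v_j+B(\ell_k+\ell_j)\ \text{ for some }j\in\Gamma(k).
\end{equation}
A fresh shared coin makes the slot a \emph{priority slot} with probability $\eps$ and a \emph{regular slot} otherwise.

\begin{enumerate}
\item \textbf{Regular slot.} The set $S_t$ is drawn. Its backlogged members with $q_k\ge1$ transmit.
\item \textbf{Priority slot.} The class~I agents contend in order of decreasing weight, with ties broken arbitrarily. Each transmits unless an earlier neighbor does.
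\item \textbf{Update.} An agent that is neither held nor in class~I adds $(1-4\eps)\rho_t$ to $v_k$. If it is backlogged, it also adds $(1-4\eps)\rho_t\phi_k$ to $q_k$. Every agent that transmitted subtracts $1$ from $q_k$.
\end{enumerate}
The transmitting set is always feasible. Note that holding an agent stops its virtual time but does not prevent it from spending credit.

\section{Fairness Analysis of MSCFQ}

\begin{theorem}\label{th:fair}
For all arrivals and all outcomes of the random choices, MSCFQ has disparity
\[
D=2B+A+1+R=O\Big(\frac{R\kappa}{\eps^2}\log\frac{R\kappa}{\eps}\Big).
\]
\end{theorem}

\begin{proof}
A backlogged agent has $\rho_t\phi_k\le1$. Credit is added only when $q_k<A$ and spent only when $q_k\ge1$, so $0\le q_k<A+1$. A virtual time increases by at most $1$ per slot, and only when the agent is not held. Hence, at all times,
\begin{equation}\label{eq:clock}
v_k\le\bar V+1,\qquad |v_k-v_j|\le B(\ell_k+\ell_j)+1\quad(j\in\Gamma(k)).
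\end{equation}
For $k\in\mathcal B(t_1,t_2)$, the update rule gives
\begin{equation}\label{eq:track}
\big|w_k(t_1,t_2)-(v_k(t_2)-v_k(t_1))\big|=\ell_k|q_k(t_2)-q_k(t_1)|\le(A+1)\ell_k.
\end{equation}
Apply \eqref{eq:track} to both agents and \eqref{eq:clock} at both ends of the interval. Since $2\le R(\ell_k+\ell_j)$ by \eqref{eq:load}, the result follows.
\end{proof}

\section{Throughput Analysis of MSCFQ}
We now show that holding costs little. No term in the following guarantee depends on the size of the network.

\begin{theorem}\label{th:service}
Fix an agent $k$, $y>0$ and $\delta\in(0,1)$. Let $\tau$ be the first time at which $V\ge y$, and let $D$ be as in Theorem~\ref{th:fair}. With probability at least $1-\delta$, either $\tau=\infty$ or
\begin{equation}\label{eq:service}
w_k(t,\tau)\ge(1-8\eps)V(t,\tau)-D\Big(1+\ln\frac1\delta\Big)\ell_k
\end{equation}
for every $t<\tau$ with $k\in\mathcal B(t,\tau)$. In saturation with a constant reference of rate $\rho$, the throughput is almost surely at least $(1-8\eps)\rho$.
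\end{theorem}

The proof uses two lemmas. The first shows that delays do not accumulate across the network, provided that each agent has a suitable measure of progress. The second constructs that measure.

Let $d$ be the shortest-path distance in $G$ when edge $kj$ has length $\ell_k+\ell_j$. For a given slot $t$, let $\Delta$ denote the change during the slot. Let $\E_t$ denote expectation conditional on everything that precedes the slot's random choices, including the backlog and the reference. We will use the elementary bound
\begin{equation}\label{eq:exp}
\ln\E e^{-Y}\le-(1-\eps)\E Y\qquad\text{whenever }0\le Y\le\eps.
\end{equation}

\begin{lemma}\label{lem:local}
Let $0<\mu\le1$ and $h>0$ be any numbers such that
\begin{equation}\label{eq:H}
\sum_{j\in\Gamma(k)}e^{-\mu h(\ell_k+\ell_j)}\le\eps/2\qquad\text{for all }k.
\end{equation}
Let $u_k$, $k\in\mathcal N$, be adapted processes with $u_k(0)\ge-h\ell_k$. Call $k$ \emph{excused} in a slot if, at its start,
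\[
u_k\ge\bar V-h\ell_k\qquad\text{or}\qquad u_k\ge u_i+3h\,d(k,i)\ \text{ for some }i\ne k.
\]
Suppose that in every slot
\begin{enumerate}
\item[(a)] $\ln\E_te^{-\mu\Delta u_k}\le\eps\mu\rho_t$ for all $k$, and
\item[(b)] $\ln\E_te^{-\mu\Delta u_k}\le-(1-5\eps)\mu\rho_t$ for all $k$ that are not excused.
\end{enumerate}
Then for each agent $o$, with probability at least $1-\delta$, either $\tau=\infty$ or
\[
u_o(\tau)\ge\bar V(\tau)-h\ell_o-\frac1\mu\ln\frac5{\eps\delta}.
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:H} over walks gives, for every $k$,
\begin{equation}\label{eq:walk}
\sum_{i\ne k}e^{-\mu hd(k,i)}\le\sum_{n\ge1}(\eps/2)^n\le\eps.
\end{equation}
We may restrict attention to the component of $o$. Define
\[
\psi_k=e^{\mu(\bar V-u_k-2hd(o,k))},\qquad\Psi=\sum_k\psi_k,\qquad Z=2e^{\mu h\ell_o}.
\]
For $k\ne o$ we have $d(o,k)\ge\ell_k$. By \eqref{eq:walk}, the agents excused for the first reason contribute at most $e^{\mu h\ell_o}+\eps\le Z$ to $\Psi$. The same calculation gives $\Psi(0)\le Z$. If $k$ is excused because of $i$, the triangle inequality gives $\psi_k\le\psi_ie^{-\mu hd(k,i)}$. By \eqref{eq:walk}, such agents contribute at most $\eps\Psi$ in total.

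Put $\nu=\mu\rho_t\le1$. From (a), (b) and $e^\nu-1\le2\nu$, we obtain
\begin{align*}
\E_t\Psi(t)&\le e^{-3\eps\nu}\Big[\Psi(t-1)+(e^\nu-1)\big(\eps\Psi(t-1)+Z\big)\Big]\\
&\le e^{-\eps\nu}\big(\Psi(t-1)+2\nu Z\big).
\end{align*}
Let $\Lambda(t)=e^{\eps\mu V(t)}$. Since $\Lambda(t)-\Lambda(t-1)\ge\eps\nu\Lambda(t-1)$, the process $\Lambda(t)(\Psi(t)-2Z/\eps)$ is a supermartingale with negative initial value. Stop it at $\min(\tau,n)$. At that time $\Lambda\le e^{\eps\mu(y+1)}$ always, and $\Lambda\ge e^{\eps\mu y}$ if $\tau\le n$. Letting $n\to\infty$ gives
\[
\E[\Psi(\tau);\,\tau<\infty]\le2Ze^{\eps}/\eps\le5e^{\mu h\ell_o}/\eps.
\]
Markov's inequality, applied to $\psi_o(\tau)\le\Psi(\tau)$, completes the proof.
\end{proof}

The virtual time $v_k$ does not satisfy (b), because it stops while $k$ is in class~I. During that time, however, every priority slot serves either $k$ or a class~I neighbor of at least the same weight. We count such a service as progress for $k$. With the parameters \eqref{eq:par}, define
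\[
J_k=\{j\in\Gamma[k]:\phi_j\ge\phi_k\},\qquad f(q)=\frac2{\eps^2}e^{\eps(q-A)},\qquad u_k=v_k-\sum_{j\in J_k}f(q_j).
\]
By \eqref{eq:load} we have $|J_k|\le R\kappa\ell_k$, and $f(q_j)\le3/\eps^2$. Therefore
\begin{equation}\label{eq:range}
v_k-h\ell_k\le u_k\le v_k.
\end{equation}
This is the reason for ordering the priority slots by weight. A sum over all neighbors would not be bounded in terms of $\ell_k$.

\begin{lemma}\label{lem:drift}
These processes satisfy the hypotheses of Lemma~\ref{lem:local}.
\end{lemma}

\begin{proof}
For $b,z\ge1$ we have $e^{-bz}\le e^{-b}/z$. Taking $b=\ln(2\kappa/\eps)$ and $z=R\ell_j$ gives $e^{-\mu h\ell_j}\le\eps\phi_j/(2R\kappa)$. Thus \eqref{eq:H} follows from \eqref{eq:load}. Inequality \eqref{eq:range} gives the initial condition. Together with $B=4h$, it also shows that every held agent is excused.

Fix $k$ and a slot. Let $\xi_j$ indicate that $j$ transmits, and let $I$ indicate that $k$ is in class~I. Put $a_j=\eps f(q_j)\le3/\eps$ and
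\[
\sigma=\sum_{j\in J_k\text{ backlogged}}\phi_ja_j,\qquad g=\sum_{j\in J_k}a_j\xi_j.
\]
At most $\kappa$ members of $J_k$ transmit, so $\mu g\le\eps$.

The credit of an absent agent does not change. For a backlogged $j$ we have $\Delta q_j\le z_j:=(1-4\eps)\rho_t\phi_j-\xi_j$, where $|z_j|\le1$. Hence
\[
\Delta f(q_j)\le a_j(z_j+\eps z_j^2)\le a_j\big[(1+\eps)(1-4\eps)\rho_t\phi_j-(1-\eps)\xi_j\big].
\]
Since $(1+\eps)(1-4\eps)\le(1-\eps)^3$, it follows that
\begin{equation}\label{eq:du}
\Delta u_k\ge\Delta v_k-(1-\eps)^3\rho_t\sigma+(1-\eps)g.
\end{equation}

An agent with $q_j<1$ has $a_j\le\eps/(R\kappa)$, so such agents contribute at most $\eps$ to $\sigma$. In a regular slot, every other backlogged $j$ transmits with probability at least $\rho_t\phi_j$. In a priority slot with $I=1$, some class~I member of $J_k$ transmits, and then $g\ge2/\eps$. Consequently,
\[
\E_tg\ge(1-\eps)\rho_t(\sigma-\eps)+2I.
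\]
On the right side of \eqref{eq:du}, only $g$ depends on the slot's random choices. By \eqref{eq:exp} and $2(1-\eps)^2\ge1$,
\[
\ln\E_te^{-\mu\Delta u_k}\le-\mu\big(\Delta v_k+I-\eps\rho_t\big).
\]
This proves (a). If $k$ is not held, then $\Delta v_k+I\ge(1-4\eps)\rho_t$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:service}]
Apply Lemma~\ref{lem:local} with $o=k$. Using $v_k(\tau)\ge u_k(\tau)$, \eqref{eq:clock} and \eqref{eq:track}, we get
\[
w_k(t,\tau)\ge(1-8\eps)V(t,\tau)-1-(h+A+1)\ell_k-\frac1\mu\ln\frac5{\eps\delta}.
\]
Since $1\le R\ell_k$, the last term is at most $h(2+\ln(1/\delta))\ell_k$ in absolute value. This gives \eqref{eq:service}. In saturation, take $y=\rho n$ and $\delta=n^{-2}$ for $n=2,3,\dots$, and apply the Borel--Cantelli lemma.
\end{proof}

\section{Equal-Weight MSCFQ}
When the weights are equal, priority can be given to the agents that are furthest behind. This reduces the dependence on $\kappa$ exponentially.

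Assume a constant reference that serves all agents, rescaled to rate $1$. Every agent has weight $1/\ell$, and \eqref{eq:load} gives $\ell\ge1$ and $|\Gamma[k]|\le\kappa\ell$. Put $K=e\kappa/\eps^2$ and
\[
(\mu,h)=\begin{cases}(\eps/\ell,\ 9\eps^{-1}\ln K),&\ell<K^{16},\\ (K^{-16},\ \eps^{-1}\ln K),&\ell\ge K^{16},\end{cases}\qquad B=7h.
\]
There are no credits. An agent that takes a \emph{turn} adds $\ell$ to $v_k$ and sends a packet if it has one. Held agents are defined by \eqref{eq:held} and take no turns. In a regular slot, the members of $S_t$ that are not held take a turn. In a priority slot, all agents that are not held contend in order of increasing $v_k$, and each takes a turn unless an earlier neighbor does.

\begin{theorem}\label{th:equal}
For all arrivals and all outcomes of the random choices, equal-weight MSCFQ has disparity $D=2B+1=O(\eps^{-1}\log(\kappa/\eps))$. The conclusions of Theorem~\ref{th:service} hold with this $D$.
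\end{theorem}

\begin{proof}
We always have $v_k\le\bar V+\ell$, and neighbors satisfy $|v_k-v_j|\le(2B+1)\ell$. While $k$ is backlogged, its normalized service equals the increase in $v_k$. This proves the disparity bound.

In both parameter ranges, $1/\mu\le\ell/\eps$, and so $\mu^{-1}\ln(5/(\eps\delta))\le h(1+\ln(1/\delta))\ell$. It therefore suffices to find nondecreasing processes $u_k\le v_k$ to which Lemma~\ref{lem:local} applies. Condition (a) is then automatic.

\emph{Case 1: $\ell<K^{16}$.} The sum in \eqref{eq:H} is at most $\kappa\ell K^{-18}\le\eps/2$. Take $u_k=v_k$. Held agents are excused. Any other agent takes a turn with probability at least $(1-\eps)/\ell$, so \eqref{eq:exp} gives (b).

\emph{Case 2: $\ell\ge K^{16}$.} With $z=\mu\ell\ge1$, the sum in \eqref{eq:H} is at most $\kappa K^{16}zK^{-20z}\le\eps/2$. Define
\[
F_k(x)=\frac1{\eps^2}\sum_{j\in\Gamma[k]}e^{\eps(x-v_j)/\ell},\qquad u_k=\max_{x\le v_k}\big(x-F_k(x)\big).
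\]
This process is nondecreasing and at most $v_k$. Put $A'=h-1/\eps=\eps^{-1}\ln(\kappa/\eps^2)$. The choice $x=-A'\ell$ shows that $u_k(0)\ge-(A'+1)\ell\ge-h\ell$.

Fix a slot, let $x$ be the maximizer at its start, and put
\[
a_j=\frac1\eps e^{\eps(x-v_j)/\ell},\qquad\sigma=F_k'(x)=\frac1\ell\sum_{j\in\Gamma[k]}a_j=\frac\eps\ell F_k(x).
\]
Optimality gives $\sigma\le1$, with equality unless $x=v_k$. In particular, $u_k\ge x-\ell/\eps$.

Suppose first that some held $j\in\Gamma[k]$ has $v_j\le x+A'\ell$. Then $u_k\ge v_j-h\ell$. If $v_j>\bar V$, then $k$ is excused. Otherwise $v_j>v_i+14h\ell$ for a neighbor $i$ of $j$, and so $u_k>u_i+13h\ell$. Here $i\ne k$ and $d(k,i)\le4\ell$, so $k$ is again excused.

Suppose now that there is no such $j$. The held members of $\Gamma[k]$ then contribute at most $\kappa\eps^{-1}e^{-\eps A'}=\eps$ to $\sigma$. A turn of $j\in\Gamma[k]$ lowers $F_k(x)$ by $a_j(1-e^{-\eps})/\eps\ge(1-\eps)a_j$. We define a lower bound $g$ on $\Delta u_k$ for each type of slot.

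In a regular slot, let $g=(1-\eps)\sum a_j$, where the sum is over the members of $\Gamma[k]$ that take a turn. Its mean is at least $(1-\eps)(\sigma-\eps)$. Since $x-v_j\le v_k-v_j\le15h\ell$, we also have $\mu g\le\mu\kappa K^{15}/\eps\le\eps$.

In a priority slot, let $g=\max(0,1-\eps-\sigma)/\eps$, so that again $\mu g\le\eps$. If $g>0$, then $x=v_k$, and hence $k$ is not held. So either $k$ or a neighbor $j$ with $v_j\le x$ takes a turn. In the latter case $a_j\ge1/\eps$, and $\Delta u_k\ge(1-\eps)/\eps\ge g$. In the former case the point $x+1/\eps$ becomes admissible, and
\[
\Delta u_k\ge\frac1\eps-(e^{1/\ell}-1)F_k(x)\ge\frac{1-\sigma(1+1/\ell)}\eps\ge g.
\]

Combining the two types of slot gives
\[
\E_tg\ge(1-\eps)^2(\sigma-\eps)+(1-\eps-\sigma)\ge1-4\eps.
\]
Now \eqref{eq:exp} gives (b).
\end{proof}

\section{Performance Limits}
In this section all agents are saturated, and a schedule is an arbitrary infinite sequence of feasible sets.

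\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$ and $0<\theta\le1-\kappa^{-1/40}$.
\begin{enumerate}
\item[(i)] There is a conflict graph with equal weights and interference degree at most $\kappa$ in which throughput $\theta\rho^*$ requires disparity at least $c\theta\ln\kappa/(1-\theta)$.
\item[(ii)] If $\theta\ge2/3$, there is a network with two distinct weights and interference degree at most $\kappa$ in which throughput $\theta\rho^*$ requires disparity at least $c\kappa\ln\kappa/(1-\theta)$.
\end{enumerate}
\end{theorem}

Both networks are built from a set family in which every short sequence of points neglects some member. Write $\zeta=1-\theta$ and $\gamma=\theta(1-\zeta/2)$.

\begin{lemma}\label{lem:sets}
Let $n$ exceed an absolute constant, let $\zeta\ge n^{-1/40}$, and let $1/p$ be an integer in $[2,n^{1/4}]$. Put
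\[
m=\frac{\ln n}{32\zeta^2},\qquad s=\Big\lceil\frac{100\ln n}{\zeta^2}\Big\rceil,\qquad M=\frac sp,\qquad T=\Big\lfloor\frac mp\Big\rfloor.
\]
There are sets $H_1,\dots,H_n\subseteq[M]$ with the following properties.
\begin{enumerate}
\item $(1-\zeta/4)s\le|H_a|\le2s$ for all $a$.
\item For every sequence of $T'\le T$ points, some $H_a$ contains at most $\gamma pT'$ of its terms, counted with multiplicity.
\item If $p\le n^{-1/5}$, the set in property~2 can be chosen to contain no pair from any prescribed list of at most $4s^2T$ two-element sets. Moreover, any two of the sets are both disjoint from some third one.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each point in each set independently with probability $p$. By Chernoff's bounds, property~1 fails with probability $o(1)$.

Fix a sequence and an index $a$. Let $E$ be the event that $H_a$ contains at most $\gamma pT'$ terms. Consider a second law in which the points of the sequence are included with probability $\beta p$, where $\beta=\theta(1-3\zeta/4)$. Under this law, Markov's inequality gives $E$ probability at least $1-\beta/\gamma\ge\zeta/4$. Since $1-\beta\le2\zeta$, the likelihood ratio has second moment at most
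\[
\Big(1+\frac{(1-\beta)^2p}{1-p}\Big)^T\le e^{8\zeta^2m}=n^{1/4}
\]
under the original law. The Cauchy--Schwarz inequality now gives $\Pr(E)\ge(\zeta/4)^2n^{-1/4}\ge n^{-0.3}/16$.

We have $s,m\le n^{0.05+o(1)}$. So if $p\le n^{-1/5}$, then $H_a$ contains no pair of a given list with probability at least $1-4s^2Tp^2\ge1/2$. This event and $E$ are both decreasing. Decreasing events of independent variables are positively correlated \cite{Ha}, so both occur with probability at least $n^{-0.3}/32$.

For a fixed sequence and list, all $n$ sets therefore fail with probability at most $\exp(-n^{0.7}/32)$. There are at most $(M+1)^{9s^2T}\le\exp(n^{0.4+o(1)})$ choices of sequence and list, so a union bound applies.

Finally, let $p\le n^{-1/5}$ and condition on two sets of size at most $2s$. Each other set independently avoids both with probability at least $1-4sp\ge1/2$. A union bound over pairs completes the proof.
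\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In each construction we show that $\rho^*\ge1-\zeta/4$. We also show that, under disparity $D$, some fixed agent receives normalized service at most $\gamma T+4D/p$ in every window of $T$ slots. Throughput $\theta\rho^*$ then forces $\gamma+4D/(pT)\ge\theta(1-\zeta/4)$. Since $pT\ge m/2$, this gives
\begin{equation}\label{eq:lb}
D\ge\frac{\theta\ln n}{1024\,\zeta}.
\end{equation}

(i) Take $n=\kappa$ agents of weight $p=1/\lfloor n^{1/4}\rfloor$. Agents $a$ and $b$ conflict when $H_a\cap H_b=\emptyset$. By property~3, the graph has diameter at most two. Each \emph{star} $\{a:x\in H_a\}$ is independent, and a uniformly random $x$ shows that $\rho^*\ge1-\zeta/4$.

Consider a nonempty independent set $S$ that lies in no star. Fix $a\in S$, and for each $x\in H_a$ choose $b_x\in S$ with $x\notin H_{b_x}$. The set of any member of $S$ meets $H_a$ in some point $x$, and it meets $H_{b_x}$ in a different point. It therefore contains one of at most $4s^2$ pairs determined by $S$.

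Given a window, record a point $x$ for each slot whose transmitting set lies in a star, and record these pairs for each other slot. By properties~2 and~3, some agent transmits at most $\gamma pT$ times in the window. Its normalized service is at most $\gamma T$. Every agent is within two hops of it and so receives at most $\gamma T+4D/p$. Now \eqref{eq:lb} gives (i).

(ii) Put $b=\lfloor(\kappa-2)/2\rfloor$, $p=1/b$ and $n=b^b$. Take a complete $b$-ary tree of depth $b$ whose vertices are agents of weight $1$. Join each leaf $a\in[n]$ to its own \emph{cell}, which is a clique of $2b$ agents of weight $p$. Every closed neighborhood has at most $\kappa$ agents.

A set is feasible if it has at most one agent in each cell, or if there is a point $x$ that lies in $H_a$ for every cell $a$ that the set meets. Tree agents are unconstrained. This family is closed under subsets and contains all independent sets. A uniformly random $x$ again shows that $\rho^*\ge1-\zeta/4$.

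In a window, suppose that $T'$ slots use more than one agent of some cell, and record their points $x$. By property~2, some cell makes at most $2b\gamma pT'+(T-T')$ transmissions. Since $\theta\ge2/3$, we have $\gamma\ge1/2$, so one agent of this cell transmits at most $\gamma pT$ times. The path from that agent to the root has length $(b+1)+2b\le4/p$ in the metric $d$. The root therefore receives at most $\gamma T+4D/p$. Now \eqref{eq:lb}, with $\ln n=b\ln b$, gives (ii).
\end{proof}

Let $D_{\rm all}(\kappa,\theta)$ be the infimum of the $D$ such that every network of interference degree at most $\kappa$ has a schedule with disparity $D$ and throughput at least $\theta\rho^*$. Define $D_{\rm eq}(\kappa,\theta)$ in the same way for networks with equal weights.

\begin{corollary}\label{cor}
For $\kappa\ge\kappa_0$ and $0<\theta\le1-\kappa^{-1/40}$,
\[
D_{\rm eq}(\kappa,\theta)=\Theta\Big(1+\frac{\theta\log\kappa}{1-\theta}\Big),
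\]
and the same holds if only conflict graphs are considered. If also $\theta\ge2/3$, then
\[
\Omega\Big(\frac{\kappa\log\kappa}{1-\theta}\Big)\le D_{\rm all}(\kappa,\theta)\le O\Big(\frac{\kappa\log\kappa}{(1-\theta)^2}\Big).
\]
\end{corollary}

\begin{proof}
Two conflicting agents of equal weight require disparity at least $1/2$. This observation and Theorem~\ref{th:lower} give the lower bounds. For $\theta\ge1/2$, the upper bounds follow from Theorems~\ref{th:fair}--\ref{th:equal}, with an optimal reference and $\eps=(1-\theta)/8$.

For $\theta<1/2$, start from the equal-weight schedule for $\theta=1/2$. Keep every $r$th transmission of each agent, where $r=\lfloor1/(2\theta)\rfloor$. In any interval, an agent's new count differs by less than $1$ from its old count divided by $r$. The throughput is at least $\theta\rho^*$, and the disparity is $O(1+r^{-1}\log\kappa)$.
\end{proof}

Theorem~\ref{th:lower} concerns large $\kappa$. Our last result shows that a polynomial dependence on $1/(1-\theta)$ is needed even when $\kappa$ is small.

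\begin{theorem}\label{th:five}
For every $\theta\in(0,1)$, there is a weighted conflict graph with $\kappa\le5$ in which throughput $\theta\rho^*$ requires disparity $\Omega(1/(1-\theta))$.
\end{theorem}

\begin{proof}
There is a constant $c_0>0$ such that, for every large even $n$, some $3$-regular graph $X$ on $n$ vertices has at least $c_0|U|$ edges leaving each set $U$ with $|U|\le n/2$ \cite{Bo}. Put $C=2+3/c_0$ and $T=\lfloor(24C\zeta)^{-2}\rfloor$. We may assume $T\ge1$, since otherwise the bound $1/2$ suffices. Let $M$ be a large even number. Assign to the vertices $a$ of $X$ vectors $\chi_a\in\{\pm1\}^M$ with zero sum, choosing $n$ so that every such vector is used equally often.

For each $a$, create a clique of $M$ agents $(a,x)$, $x\in[M]$, of weight $1/M$, and a clique of two agents $a^+,a^-$ of weight $1/2$. Agents $(a,x)$ and $(b,y)$ conflict if $ab$ is an edge of $X$ and $x\ne y$. Agent $(a,x)$ also conflicts with $a^{-\chi_a(x)}$. Every closed neighborhood is covered by five cliques, so $\kappa\le5$. For each $x$, the set of all agents $(a,x)$ and $a^{\chi_a(x)}$ is independent. A uniformly random $x$ shows that $\rho^*=1$.

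Let $e_t$ be the number of the $2n$ cliques that are silent in slot $t$. At throughput $\theta$, the long-run average of $e_t$ is at most $2\zeta n$. Some window of $T$ slots therefore has $\sum_te_t\le3\zeta nT$.

In slot $t$, give vertex $a$ the label $x$ if $(a,x)$ transmits. No edge of $X$ joins different labels, so every edge leaving a label class ends at an unlabelled vertex. The classes of size at most $n/2$ thus contain at most $3e_t/c_0$ vertices in total. It follows that there is a label $x_t$ such that $a^{\chi_a(x_t)}$ transmits for all but $Ce_t$ vertices $a$.

Under disparity $D$, the transmission counts of $a^+$ and $a^-$ in the window differ by at most $2D$. Averaging over $a$ gives
\[
2D\ge\frac1n\sum_a\Big|\sum_t\chi_a(x_t)\Big|-6C\zeta T.
\]
As $M\to\infty$, any $T$ distinct coordinates of a uniformly random zero-sum vector converge in law to independent signs. For independent signs $s_x$, Khintchine's inequality gives $\E|\sum_xn_xs_x|\ge(\sum_xn_x^2/3)^{1/2}$. Apply this with $n_x$ equal to the number of slots with $x_t=x$, so that $\sum_xn_x^2\ge T$. For $M$ large in terms of $T$, the average above is at least $\sqrt T/2$ for every sequence $(x_t)$. Since $6C\zeta T\le\sqrt T/4$, we conclude that $D\ge\sqrt T/8=\Omega(1/\zeta)$.
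\end{proof}

\section{Conclusion}
The deterministic guarantee of fair queueing extends to neighboring agents in multi-hop networks, at any fixed fraction of the fair capacity below one. The disparity can be bounded in terms of that fraction and the interference degree alone. At a fixed fraction of at least $2/3$, its optimal order in our model is $\log\kappa$ for equal weights and $\kappa\log\kappa$ for arbitrary weights.

Several questions remain. For arbitrary weights, our bounds differ by a factor $1/(1-\theta)$, and we do not know whether $\kappa\log\kappa$ is necessary on conflict graphs. Under changing traffic, our disparity bound grows with the ratio $R$. It also remains open whether carrier sensing alone can replace the reference schedule, the shared random bits and the signalling.

\end{document}
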